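# Transient bounds for stabilization to trajectories by a fixed family of actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization to trajectories is studied for forced reaction–diffusion equations with polynomial nonlinearity in dimension $d\ge2$, when the same finitely many bounded actuators must serve every decay rate $\lambda$. For trajectories of Gevrey order $s\ge d/2$ in time, localized actuators have transient bound at least $\exp(c\lambda^{\alpha})$ for large $\lambda$, where $\alpha=\max\{\frac12,\frac{d+2}{2s+2}\}$. If $s>d/2$, any single nonzero actuator, internal or boundary, achieves $\exp(\lambda^{\alpha+o(1)})$ for almost every trajectory in an explicit random family. The linearized equation is then null controllable in every time by one scalar control, which is impossible for $1\le s\le d/2$.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with smooth boundary $\Gamma$. We study the system
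$$\partial_ty-\Delta y+f(y)+f_0+\sum_{i=1}^Mu_i\Phi_i=0,\qquad y|_\Gamma=g+\sum_{i=1}^Mu_i\Psi_i .\tag{1.1}$$
Here $f$ is a real polynomial of degree at least $2$, $f_0$ and $g$ are external forces, and $u(t)\in\mathbb R^M$ is the control.

An *actuator* is a pair $B_i=(\Phi_i,\Psi_i)\in L^\infty(\Omega)\times L^\infty(\Gamma)$, with support $\operatorname{supp}\Phi_i\cup\operatorname{supp}\Psi_i$. It is internal if $\Psi_i=0$, and a boundary actuator if $\Phi_i=0$. A family of actuators is *localized* if some ball in $\Omega$ misses all their supports.

Given a solution $\hat y$ with $u=0$, Phan and Rodrigues [PR] construct controls for which
$$|y(t)-\hat y(t)|_X^2\le C\mathrm e^{-\lambda t}|y(0)-\hat y(0)|_X^2\quad\text{whenever }|y(0)-\hat y(0)|_X<\epsilon .\tag{1.2}$$
The constant $C$ is the *transient bound*. The estimate guarantees progress only after the waiting time $\lambda^{-1}\log C$. For the linearized system, [PR, Section 3.6] obtains $\log C=O(\lambda^{1/2})$ with infinite-dimensional controls. With finite-dimensional controls the bound there is worse, and the number of actuators grows with $\lambda$.

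We ask: *what is the best transient bound if the actuators are fixed before $\lambda$ is given?* In particular, can the waiting time tend to zero?

The answer depends on the regularity of $\hat y$ in time, and less regularity helps. Set
$$\alpha_s:=\max\Big\{\frac12,\frac{d+2}{2s+2}\Big\}.$$

- If $\hat y$ has Gevrey order $s\ge d/2$ in time, every finite localized family has $\log C\ge c\lambda^{\alpha_s}$ for large $\lambda$ (Theorem 3.2).
- If $s>d/2$, any one nonzero actuator gives $\log C\le\lambda^{\alpha_s+o(1)}$ for almost every trajectory of that order. The linearized system is then null controllable on every time interval (Theorem 5.1 and Corollary 5.4).
- Both estimates hold for the linearized system in $L^2$, and for (1.1) in $L^\infty$ (Theorem 6.1).

Since $\alpha_s<1$ exactly when $s>d/2$, the order $d/2$ is the threshold for a vanishing waiting time.

"Almost every" refers to a random Fourier series added to an arbitrary trajectory of order $s$. The series can be arbitrarily small and supported near one point of the actuator's support. As in [PR, Section 9.8], $f_0$ and $g$ are the forces that make $\hat y$ a solution, so they vary with $\hat y$. Convection terms are not treated.

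A rough count explains the exponent. To steer $\lambda^{d/2}$ modes in time $h$, a scalar control needs frequencies of order $\lambda^{d/2}/h$. A time-dependent coefficient can convert these frequencies into spatial modes, but its amplitude there is only $\exp(-(\lambda^{d/2}/h)^{1/s})$. Balancing $(\lambda^{d/2}/h)^{1/s}$ against $\lambda h$ gives $\lambda^{(d+2)/(2s+2)}$.

The bound $\exp(C\lambda^{1/2})$ is known for feedback controls: for the heat equation with a number of actuators growing with $\lambda$ [X], and for Riccati feedback with infinite-dimensional controls [XXZ]. For nonautonomous equations, [KR] uses a number of actuators depending on the coefficients, and [AKR] stabilizes with one *moving* actuator.

For autonomous equations with $d\ge2$, finitely many fixed actuators never give null controllability, because the Müntz series of the eigenvalues diverges [AI]. That a time-dependent trajectory can improve the controllability of the linearization is the idea of Coron's return method [C]. The closest result we know is the *approximate* controllability of the linearization along almost every randomly forced trajectory, for saturating families of actuators [KNS]. We have not found the threshold $d/2$ or the exponent $\alpha_s$ in the literature.

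Section 2 collects regularity estimates, and Section 3 proves the lower bounds. Section 4 gives a unique continuation estimate, used in Section 5 to control with one actuator. Section 6 returns to the nonlinear system.

*Notation.* We write $H=L^2(\Omega)$, with product $(\cdot,\cdot)$, $V=H^1_0(\Omega)$, and $\mathrm D(\Delta)=V\cap H^2(\Omega)$. The Dirichlet eigenvalues satisfy $cn^{2/d}\le\mu_n\le Cn^{2/d}$. Balls are denoted by $\mathcal B_r(x)$ and the outward normal by $\mathbf n$. Positive constants $c,C$ may change from line to line.

## 2. Reduction to stabilization to zero

### 2.1. The system for the difference

With $a:=f'(\hat y)$, the difference $z=y-\hat y$ solves
$$\partial_tz-\Delta z+az+\sum_iu_i\Phi_i=\mathcal N(z),\qquad z|_\Gamma=\sum_iu_i\Psi_i .\tag{2.1}$$
On bounded time intervals, $|\mathcal N(z)|\le C|z|^2$ for $|z|\le1$. Until Section 6 we consider the *linearized system*, in which $\mathcal N$ is replaced by $0$.

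Let $\widetilde\Psi_i\in L^\infty(\Omega)$ be the harmonic extension of $\Psi_i$. For $\psi\in\mathrm D(\Delta)$ put
$$\langle B_i,\psi\rangle:=(\Phi_i,\psi)+(\widetilde\Psi_i,\Delta\psi)=(\Phi_i,\psi)+\int_\Gamma\Psi_i\,\partial_{\mathbf n}\psi .$$
A solution with control $u\in L^1_{\rm loc}$ is a continuous $H$-valued function such that
$$\tfrac{\mathrm d}{\mathrm dt}(z,\psi)=(z,\Delta\psi-a\psi)-\sum_iu_i\langle B_i,\psi\rangle\quad\text{for all }\psi\in\mathrm D(\Delta).\tag{2.2}$$
For $u\in C^1$ it is obtained by solving for $z-\sum_iu_i\widetilde\Psi_i$. On bounded time intervals this gives
$$|z(t)|_X\le C\big(|z(t_0)|_X+|u|_{C^1}\big),\qquad t\ge t_0,\quad X\in\{H,L^\infty\}.\tag{2.3}$$

**Definition 2.1.** The optimal transient bound $C_\lambda\in[1,+\infty]$ is the infimum of the constants $C$ such that every $z(0)\in H$ admits a control and a solution of (2.2) with $|z(t)|_H^2\le C\mathrm e^{-\lambda t}|z(0)|_H^2$ for all $t\ge0$.

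We denote by $S(t',t)$ the uncontrolled evolution operator. The adjoint system is
$$-\partial_tq-\Delta q+aq=0,\qquad q|_\Gamma=0,\qquad q(t_1)=q_1 .\tag{2.4}$$

### 2.2. Regularity in time

Let $s\ge1$. For a smooth function $v$ on a compact interval, with values in a Banach space, define
$$\|v\|_\varrho:=\sum_{k\ge0}\frac{\varrho^k}{(k!)^s}\sup_t|\partial_t^kv(t)| .$$
These norms are submultiplicative, by the Leibniz rule. The class $\mathcal G^s$ consists of the functions $\hat y:[0,\infty)\to C^2(\overline\Omega)$ such that, on each $[0,T]$, $\|\hat y\|_\varrho<\infty$ for some $\varrho>0$.

We use two elementary estimates. The first is
$$\sum_{k\ge0}x^k(k!)^{-r}\le2\exp\big(r(2x)^{1/r}\big),\qquad x,r>0.\tag{2.5}$$
For the second, let $e_j(t):=(2\pi)^{-1/2}(\cos jt+\sin jt)$, $j\in\mathbb Z$. If $v$ is smooth and supported in an interval of length less than $2\pi$, repeated integration by parts gives
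$$\Big|\int v\,e_j\,\mathrm dt\Big|\le C\|v\|_\varrho\exp\big(-\tfrac12(\varrho|j|)^{1/s}\big).\tag{2.6}$$

In the next three lemmas all times lie in $[0,T]$. The constants depend on $a$ only through $\varrho$ and a bound $A$ for $\|a\|_\varrho$, taken with values in $L^\infty$.

**Lemma 2.2.** *If $q$ solves (2.4) with $|q_1|_H\le1$, then for $t<t_1$ and $n\ge1$,*
$$|\partial_t^nq(t)|_H\le C\,n!\Big(\frac2{t_1-t}+\frac{n^{s-1}}\varrho\Big)^n .$$

*Proof.* Reverse time, so that $q(0)=q_1$. Iterating Duhamel's formula gives
$$q(t)=\sum_{k\ge0}(-t)^k\int_{0<\sigma_1<\dots<\sigma_k<1}\mathrm e^{t(1-\sigma_k)\Delta}a(t\sigma_k)\cdots a(t\sigma_1)\mathrm e^{t\sigma_1\Delta}q_1\,\mathrm d\sigma .$$
Fix $t>0$ and let $r=(2/t+n^{s-1}/\varrho)^{-1}$. The seminorm $[v]=\sum_{j\le n}r^j|v^{(j)}(t)|/j!$ is submultiplicative.

The spectral theorem gives $|\partial_t^j\mathrm e^{t\sigma\Delta}|\le j!\,t^{-j}$, so each semigroup factor has seminorm at most $2$. Each factor $a(t\sigma)$ has seminorm at most $A$, because $r^j/j!\le\varrho^j/(j!)^s$ for $j\le n$. Each factor $t$ has seminorm at most $2t$. Hence $[q]\le2\mathrm e^{4AT}$. ∎

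In particular, $q$ is smooth with values in $\mathrm D(\Delta)$ for $t<t_1$. We also recall the smoothing estimate $|q(t)|_V\le C(t_1-t)^{-1/2}$.

**Lemma 2.3.** *Let $M=1$, let $u$ be smooth and vanish near $t_0$, and let $z(t_0)=0$. Then, with values in $L^\infty$,*
$$|z|_{C^1}\le C|u|_{C^2},\qquad\|z\|_\varrho\le C(\|u\|_\varrho+\|u'\|_\varrho).$$

*Proof.* With $F=u\Phi+(u'+au)\widetilde\Psi$, the function $\tilde z=z-u\widetilde\Psi$ satisfies
$$\tilde z(t)=-\int_0^{t-t_0}\mathrm e^{r\Delta}(a\tilde z+F)(t-r)\,\mathrm dr .$$
Since $F$ vanishes near $t_0$, time derivatives commute with the integral, and $\mathrm e^{r\Delta}$ is a contraction in $L^\infty$. In either norm, the $k$th term of the Neumann series is therefore at most $C^k/k!$ times the norm of $F$. ∎

**Lemma 2.4.** *The $n$th singular value of $S(t',t)$ is at most $C\exp(-c(t'-t)n^{2/d})$.*

*Proof.* The product of the first $n$ singular values is the norm of $S(t',t)^{\otimes n}$ on antisymmetric functions in $L^2(\Omega^n)$. This is the evolution operator of a heat equation with potential $\sum_ia(\cdot,x_i)$. On antisymmetric functions $-\Delta\ge\mu_1+\dots+\mu_n\ge cn^{1+2/d}$. The product is thus at most $\exp((t'-t)(nA-cn^{1+2/d}))$, and we take its $n$th root. ∎

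## 3. Lower bounds for the linearized system

Fix $s\ge1$, $\hat y\in\mathcal G^s$, and any finite family of actuators.

**Lemma 3.1.** *For each $T>0$ there are $c_0,C>0$ with the following property. If $2h\le T$, $\lambda h\ge1$, and*
$$\lambda h+h(\lambda h)^s\le c_0\lambda^{d/2},\tag{3.1}$$
*then $\log C_\lambda\ge\frac12\lambda h-C\log(2+\lambda)$.*

*Proof.* We may assume that the functionals $B_i$ are linearly independent.

**Step 1: an almost unobserved adjoint solution.** Let $n=\lceil\lambda h\rceil+1$ and $R=2/h+(n+1)^{s-1}/\varrho$. Consider (2.4) with $t_1=2h$ and $|q_1|_H=1$, and put
$$o_i:=\langle B_i,q\rangle=(\Phi_i,q)+(\widetilde\Psi_i,aq-\partial_tq).$$
By Lemma 2.2 and the Leibniz rule, $|o_i^{(n)}|\le(2+\lambda)^Cn!\,R^n$ on $[0,h]$.

Divide $[0,h]$ into $\lceil\mathrm ehR\rceil$ equal intervals. Require every $o_i$ to vanish, with its first $n-1$ derivatives, at each left endpoint. These are $N\le C(\lambda h+h(\lambda h)^s)$ linear conditions on $q_1$. They hold for some unit vector $q_1$ in the span of the first $N+1$ eigenfunctions. Taylor's formula then gives
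$$|o_i|+|o_i'|\le(2+\lambda)^C\mathrm e^{-\lambda h}\quad\text{on }[0,h].\tag{3.2}$$

If $c_0$ is small, (3.1) implies $\mu_{N+1}\le\lambda/16$. In reversed time, the quotient $|q|_V^2/|q|_H^2$ has derivative at most $\frac12|a|_{L^\infty}^2$; this is the computation of [BT]. So the quotient stays below $\mu_{N+1}+C$. The energy identity and the heat kernel bound give, respectively,
$$|q(0)|_H^2\ge c\,\mathrm e^{-\lambda h/4},\qquad|q(0)|_{L^\infty}\le Ch^{-d/4}\le(2+\lambda)^C.\tag{3.3}$$

**Step 2: duality.** Let $\widehat C>C_\lambda$ and $z(0)=q(0)$. There is a control for which
$$|z(t)|_H\le C\widehat C^{1/2}\mathrm e^{-\lambda t/2}|z(0)|_{L^\infty}.\tag{3.4}$$
Test (2.2) with functions $\psi_j$ satisfying $\langle B_i,\psi_j\rangle=\delta_{ij}$. This shows that $U_i(t):=\int_0^tu_i$ is bounded on $[0,h]$ by $C\sup_t|z(t)|_H$. Now
$$|q(0)|_H^2=(z(h),q(h))+\sum_i\Big(U_i(h)o_i(h)-\int_0^hU_i\,o_i'\,\mathrm dt\Big).$$
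By (3.2)–(3.4), $\mathrm e^{-\lambda h/4}\le(2+\lambda)^C\widehat C^{1/2}\mathrm e^{-\lambda h/2}$, which is the claim. ∎

**Theorem 3.2.** *Let $\hat y\in\mathcal G^s$, and fix any finite family of actuators.*

1. *If $s\ge d/2$, then $\log C_\lambda\ge c\lambda^{(d+2)/(2s+2)}$ for large $\lambda$.*
2. *If the family is localized, then $\log C_\lambda\ge c\lambda^{1/2}$ for large $\lambda$.*
3. *If $s=d/2$, the linearized system is not null controllable in $(0,T)$ for small $T$. If $1\le s<d/2$, it is not null controllable in any $(0,T)$.*

*Proof.* (1) Take $h=c_1\lambda^{(d-2s)/(2s+2)}$ with $c_1$ small. Then $h(\lambda h)^s=c_1^{s+1}\lambda^{d/2}$ and $\lambda h=c_1\lambda^{(d+2)/(2s+2)}\le c_1\lambda^{d/2}$, so Lemma 3.1 applies.

(2) This is the usual heat kernel argument. Let $\mathcal B_{3r}\subset\Omega$ miss the actuators, and let $\eta\in C_c^\infty(\mathcal B_{3r})$ equal $1$ on $\mathcal B_{2r}$. Fix a unit vector $q_1\in C_c^\infty(\mathcal B_r)$, and take $t_1=h$ and $z(0)=q_1$. Then
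$$\tfrac{\mathrm d}{\mathrm dt}(z,\eta q)=(z,[\Delta,\eta]q).$$
The Gaussian bound and Caccioppoli's inequality give $|[\Delta,\eta]q|_{L^2((0,h),H)}\le C\mathrm e^{-c/h}$. For small $h$ we have $(q_1,\eta q(0))\ge\frac12$. Thus (3.4) yields $\frac12\le C\widehat C^{1/2}(\mathrm e^{-\lambda h/2}+\mathrm e^{-c/h})$. Take $h=\lambda^{-1/2}$.

(3) Suppose the system is null controllable in $(0,T)$. The pairs $(u,z)\in L^1\times C([0,T],H)$ satisfying (2.2) and $z(T)=0$ form a Banach space, which $(u,z)\mapsto z(0)$ maps onto $H$. The open mapping theorem gives $C_\lambda\le C\mathrm e^{\lambda T}$.

For $s=d/2$ and small $T$, this contradicts (1). For $s<d/2$, condition (3.1) holds with any fixed $h$ once $\lambda$ is large, so $\lambda^{-1}\log C_\lambda\to\infty$. ∎

## 4. Adjoint solutions on small balls

We need a lower bound for $q$ on very small balls, which may be close to $\Gamma$. We use Poon's frequency function [P], localized to star-shaped regions as in [PWZ] (see also [AEWZ]). The proof is included because the dependence on the radius and on the length of the time interval matters.

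**Lemma 4.1.** *Let $a$ be as in Section 2.2, and let $\gamma,m\ge1$ and $\delta>0$. For all small $\tau$, with $L=\tau^{-\gamma}$, the following holds. If $q$ solves (2.4) with*
$$|q(t_0+\tau)|_H\le1,\qquad|q(t_0)|_H\ge\mathrm e^{-L},\tag{4.1}$$
*then $|q(t_*)|_{L^2(\mathcal B)}\ge\exp(-L\tau^{-\delta})$ for every $t_*\in[t_0,t_0+\frac\tau2]$ and every ball $\mathcal B\subset\Omega$ of radius $\tau^m$.*

*Proof.* **Step 1: from a ball to a smaller one.** Let $x_0\in\Omega$ and $0<r\le R\le1$. Assume $(x-x_0)\cdot\mathbf n\ge0$ on $\Gamma\cap\mathcal B_R(x_0)$, and write $|\cdot|_\rho$ for the norm of $L^2(\Omega\cap\mathcal B_\rho(x_0))$. We claim that, for $\ell\ge\max\{1/\tau,\log(1/r)\}$,
$$|q(t_*)|_{R/8}\ge\mathrm e^{-\ell}\quad\Longrightarrow\quad|q(t_*)|_r\ge\exp\big(-C\ell\log(\ell/r)\big).\tag{4.2}$$

Put $\sigma_1=(r/\ell)^4$ and $\sigma_2=c_1R^2/\ell$, with $c_1$ small. For small $\tau$ we have $2\sigma_1\le\sigma_2\le\tau/4$. We use the variable $\sigma=t-t_*+\sigma_1\in[\sigma_1,\sigma_2]$. The Gaussian bound gives
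$$|q(t_*)|_{R/8}\le C|q(t)|_{R/4}+C\mathrm e^{-cR^2/\sigma_2},$$
so $|q(t)|_{R/4}\ge c\,\mathrm e^{-\ell}$.

Let $\eta$ be a cutoff supported in $\mathcal B_R(x_0)$ and equal to $1$ on $\mathcal B_{R/2}(x_0)$. Define
$$v=\eta q,\quad G=\sigma^{-d/2}\mathrm e^{-|x-x_0|^2/(4\sigma)},\quad\mathsf H=\int_\Omega v^2G,\quad\mathsf D=\int_\Omega|\nabla v|^2G .$$
Using $|q(t)|_V\le C\tau^{-1/2}$, we find
$$\mathsf H\ge c\,\sigma^{-d/2}\mathrm e^{-R^2/(64\sigma)-2\ell},\qquad\int([\Delta,\eta]q)^2G\le C\sigma^{-d/2}\mathrm e^{-R^2/(16\sigma)+5\ell}.\tag{4.3}$$
For small $c_1$, the function $F:=\partial_tv+\Delta v=av+[\Delta,\eta]q$ therefore satisfies $\int F^2G\le C\mathsf H$.

Let $W=-\Delta v+\frac{x-x_0}{2\sigma}\cdot\nabla v$. Integration by parts and Rellich's identity give
$$\mathsf D=\int vWG,\qquad\mathsf H'=2\int v(W+F)G,$$
$$(\sigma\mathsf D)'=2\sigma\int W(W+F)G+\frac12\int_\Gamma(x-x_0)\cdot\mathbf n\,|\partial_{\mathbf n}v|^2G .$$
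The boundary term is nonnegative. Apply the Cauchy–Schwarz inequality to $v$ and $W+F/2$. The frequency $\mathsf N=\sigma\mathsf D/\mathsf H$ then satisfies
$$\mathsf N'\ge-\frac\sigma{2\mathsf H}\int F^2G\ge-C,\qquad\big|(\log\mathsf H)'-2\mathsf N/\sigma\big|\le C .$$
By (4.3), $\mathsf H(\sigma_2)\le\mathrm e^{C\ell}\mathsf H(\sigma_2/2)$. Hence $\mathsf N\le C\ell$ at some point of $[\sigma_2/2,\sigma_2]$, and then on all of $[\sigma_1,\sigma_2/2]$. Integrating gives $\mathsf H(\sigma_1)\ge\sigma_1^{C\ell}$. On the other hand,
$$\sigma_1^{d/2}\mathsf H(\sigma_1)\le|q(t_*)|_r^2+C\mathrm e^{-r^2/(4\sigma_1)}.$$
Since $r^2/\sigma_1\ge(\ell/r)^2$, the last term can be absorbed, and (4.2) follows.

**Step 2: iteration.** Since $\Gamma$ is smooth, there is $\kappa\ge1$ with two properties:

- $(x-x_0)\cdot\mathbf n(x)\ge\operatorname{dist}(x_0,\Gamma)-\kappa|x-x_0|^2$ for $x\in\Gamma$ and $x_0\in\Omega$;
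- $\Omega\cap\mathcal B_\rho(x)$ contains a ball of radius $\rho/\kappa$ for $x\in\overline\Omega$ and $\rho\le1$.

So (4.2) applies to each small ball $\mathcal B_r(x_0)\subset\Omega$, with $R=R(r):=(r/\kappa)^{1/2}$. Fix a small $r_0$ such that $R(r)\ge32\kappa r^{2/3}$ for $r\le r_0$.

Cover $\overline\Omega$ by finitely many balls $\mathcal B_{R(r_0)/32}(x_i)$ with $\mathcal B_{r_0}(x_i)\subset\Omega$. By (4.1), $q(t_*)$ has norm at least $c\,\mathrm e^{-L}$ on one of them. If two of them meet, then $\mathcal B_{r_0}(x_j)\subset\mathcal B_{R(r_0)/8}(x_i)$. As $\Omega$ is connected, a bounded number of applications of (4.2) reaches every ball of radius $r_0$ in $\Omega$.

For $r<r_0$, the set $\Omega\cap\mathcal B_{R(r)/8}(x_0)$ contains a ball of radius $r^{2/3}$. One application thus passes from all balls of radius $r^{2/3}$ to all balls of radius $r$. We reach the radius $\tau^m$ after at most $C\log\log\frac1\tau$ applications in total.

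While $\ell\le L\tau^{-\delta}$, each application multiplies $\ell$ by at most $C\log\frac1\tau$. The lemma follows because $(C\log\frac1\tau)^{C\log\log\frac1\tau}\le\tau^{-\delta}$ for small $\tau$. ∎

## 5. Control of the linearized system by one actuator

### 5.1. Random trajectories

Let $s>d/2$, $M=1$, and let $B=(\Phi,\Psi)$ be any nonzero actuator. Fix $\bar y\in\mathcal G^s$ and an open set $O\subset\mathbb R^d$ meeting the support of $B$. Fix $\chi\in C^\infty(\mathbb R^d)$ equal to a nonzero constant on $O$.

Take an open cube $Q\supset\overline\Omega$ of side $\ell_Q$, with orthonormal basis $\phi_n(x)=|Q|^{-1/2}(\cos+\sin)(2\pi n\cdot x/\ell_Q)$, $n\in\mathbb Z^d$. With $\langle n\rangle=3+|n|$, define
$$\hat y:=\bar y+\chi\sum_{j\in\mathbb Z,\ n\in\mathbb Z^d}b_{jn}\,\xi_{jn}\,e_j(t)\phi_n(x),\qquad b_{jn}:=\mathrm e^{-|j|^{1/s}}\langle n\rangle^{-\log\log\langle n\rangle},\tag{5.1}$$
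where the $\xi_{jn}$ are independent and uniform in $[-1,1]$.

The series is $C^\infty$ and $2\pi$-periodic in time. By (2.5), on each $[0,T]$ there is $\varrho>0$ for which $\|\hat y\|_\varrho$ is bounded independently of $\xi$. The constants in Sections 2 and 4 are therefore uniform in $\xi$.

**Theorem 5.1.** *Let $\gamma_s:=\max\{1,\frac{d+2}{2s-d}\}$. Almost surely, the trajectory (5.1) has the following property. For every $T>0$ and $\gamma'>\gamma_s$ there is $C$ such that, on every interval $[t_0,t_0+h]\subset[0,T]$, every $z(t_0)\in H$ is driven to $z(t_0+h)=0$ by a smooth scalar control supported in that interval, with*
$$|u|_{C^1}\le\exp(Ch^{-\gamma'})\,|z(t_0)|_H .$$

The exceptional null set may depend on $B$.

### 5.2. Contraction on a short time interval

Fix $T$ and $\gamma>\gamma_s$. Then $\gamma\ge2/(s-1)$, because $d\ge2$. Fix $\delta>0$ so small that
$$(\gamma+\delta+1)\tfrac d2+1\le s\gamma .\tag{5.2}$$
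Let $J=[t_0,t_0+\tau]\subset[0,T]$ with $\tau$ small, and set
$$L=\tau^{-\gamma},\quad E'=L\tau^{-\delta/2},\quad E=L\tau^{-\delta},\quad\varepsilon=\mathrm e^{-10E},\quad N=\lceil C_1(E/\tau)^{d/2}\rceil,\quad K=4N .$$
By Lemma 2.4, we can fix $C_1$ so that the $N$th singular value of $S':=S(t_0+\tau,t_0+\frac\tau2)$ is at most $\varepsilon^2/2$. By (5.2), $K/\tau\le CL^s$.

Fix $\theta_0$ of Gevrey order $(s+1)/2$, supported in $(0,\frac12)$ and equal to $1$ on $[\frac18,\frac38]$. Let $\theta(t)=\theta_0((t-t_0)/\tau)$. We use the controls
$$u_\beta:=U_\beta',\qquad U_\beta(t):=\theta(t)\sum_{i=1}^K\beta_i\sin\frac{8\pi i(t-t_0)}\tau,\qquad\beta\in\mathbb R^K .$$
For each fixed $k$ and $\varrho$, direct differentiation and (2.5) give
$$|u_\beta|_{C^k}\le\tau^{-C}|\beta|,\qquad\|\theta\|_\varrho\le\mathrm e^{CL},\qquad\|u_\beta\|_\varrho+\|u_\beta'\|_\varrho\le\mathrm e^{CL}|\beta| .\tag{5.3}$$
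Let $z_\beta$ be the solution with control $u_\beta$ and $z_\beta(t_0)=0$, and put $Z\beta:=z_\beta(t_0+\frac\tau2)$.

**Definition 5.2.** The interval $J$ is *good* for $\hat y$ if all adjoint solutions on $J$ satisfy
$$|q(t_0)|_H\le\mathrm e^{21E}\,\big|Z^*q(t_0+\tfrac\tau2)\big|+2\mathrm e^{-L}|q(t_0+\tau)|_H .$$

This is a closed condition on $\hat y$ in $L^\infty(J\times\Omega)$. The right-hand side is the support function, at $q(t_0+\tau)$, of the closed convex symmetric set
$$\{S'Z\beta+v:\ |\beta|\le\mathrm e^{21E},\ |v|_H\le2\mathrm e^{-L}\}.$$
By separation, on a good interval each $z(t_0)\in H$ admits a control $u_\beta$ with
$$|\beta|\le\mathrm e^{21E}|z(t_0)|_H,\qquad|z(t_0+\tau)|_H\le2\mathrm e^{-L}|z(t_0)|_H .\tag{5.4}$$

**Proposition 5.3.** *For small $\tau$, uniformly in $t_0$, the probability that $J$ is not good is at most $\tau^3$.*

*Proof.* We show that a fixed adjoint solution is very unlikely to escape observation, and then take a union over a finite net. This way of counting comes from prevalence proofs of embedding theorems [HK]. In Steps 1–3, $|\beta|=1$. A *cylinder of size $r$* is the product of an interval of length $r$ and a ball of radius $r$, contained in $J'\times(\Omega\cap O)$, where $J'=[t_0+\frac\tau8,t_0+\frac{3\tau}8]$.

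**Step 1: each $z_\beta$ is bounded below on a small cylinder.** Choose $\psi\in C_c^\infty(O)$ with $\psi|_\Gamma=0$ and $\langle B,\psi\rangle=1$. If $\Phi$ does not vanish in $O\cap\Omega$, we can take $\psi$ supported there. Otherwise we prescribe $\partial_{\mathbf n}\psi$ on $O\cap\Gamma$.

The function $U_\beta$ vanishes at the left endpoint of $J'$ and has mean square $\frac12$ on $J'$. Integrating (2.2) therefore shows that $|z_\beta(t)|_{L^1(\Omega\cap\operatorname{supp}\psi)}\ge c$ for some $t\in J'$.

By Lemma 2.3, (5.3), and the equation, $z_\beta$, $\partial_tz_\beta$ and $\Delta z_\beta$ are bounded by $\tau^{-C}$. The interior gradient estimate gives
$$|\nabla z_\beta(t,x)|\le\tau^{-C}/\operatorname{dist}(x,\Gamma).\tag{5.5}$$
A boundary strip of width $\tau^{C'}$, with $C'$ large, carries at most half of the above $L^1$ norm. So $|z_\beta(t,x)|\ge c$ at some $x\in\operatorname{supp}\psi$ outside this strip. The derivative bounds then give $|z_\beta|\ge c/2$ on a cylinder of size $\tau^{m_1}$, where $m_1$ is independent of $\tau$, $\beta$ and $\xi$.

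**Step 2: $f''(\hat y)$ is rarely small.** Fix at most $\tau^{-C}$ points of $J'\times(\Omega\cap O)$ such that the concentric half of every cylinder of size $\tau^{m_1}$ contains one of them. At each point, $\hat y$ is a fixed nonzero multiple of $\xi_{00}$ plus an independent variable. Since $f''$ is a nonzero polynomial, at that point
$$\mathbb P\big(|f''(\hat y)|\le r\big)\le Cr^{1/\deg f},\qquad r\le1 .$$
Hence, for a suitable $m_2$, we have $|f''(\hat y)|\ge\tau^{m_2}$ at all these points, outside an event of probability at most $\tau^4$.

In Steps 3 and 4 we fix $\hat y$ outside that event. Since $\hat y$ is uniformly Lipschitz, there is a fixed $m$ such that each $\beta$ has a cylinder of size $\tau^m$ on which
$$|f''(\hat y)z_\beta|\ge\tau^m .\tag{5.6}$$

**Step 3: sensitivity to the trajectory.** Let $q$ satisfy (4.1), and put
$$v_\beta:=\theta\chi f''(\hat y)\,z_\beta\,q,$$
extended by zero to $(t_0,t_0+2\pi)\times Q$. By (5.6) and Lemma 4.1, applied with $\delta/4$,
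$$|v_\beta|_{L^2}\ge\exp(-2L\tau^{-\delta/4}).$$

For a fixed small $\varrho$, Lemma 2.2 and (2.5) give $\|q\|_\varrho\le\exp(C\tau^{-1/(s-1)})\le\mathrm e^{CL}$ on the first half of $J$. With (5.3) and Lemma 2.3, we get $\|v_\beta\|_\varrho\le\mathrm e^{CL}$, with values in $H$. By (5.5) and Hardy's inequality, we also have $v_\beta(t)\in V$ and $|v_\beta(t)|_V\le\tau^{-C}$.

Let $P$ be the orthogonal projection onto
$$\mathcal W:=\operatorname{span}\{e_j\phi_n:\ |j|\le(E')^s,\ |n|\le\mathrm e^{E'}\},\qquad D:=\dim\mathcal W\le\mathrm e^{CE'}\le\mathrm e^{E/2}.$$
Using (2.6) in time and the $V$ bound in space, we obtain $|v_\beta-Pv_\beta|_{L^2}\le\mathrm e^{-cE'}$. Therefore
$$|Pv_\beta|_{L^2}\ge\mathrm e^{-E}\quad\text{for all }|\beta|=1.\tag{5.7}$$

**Step 4: most small perturbations make $J$ good.** Let $w$ be uniformly distributed in the $L^2$ unit ball of $\mathcal W$, so that $|w|_{L^\infty}\le CD^{1/2}$. Put $\hat y_w:=\hat y+\varepsilon\theta\chi w$, and denote the corresponding objects by $a_w$, $q_w$, $Z_w$.

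The perturbation vanishes on the second half of $J$. Hence the set
$$\mathcal P:=\{q(t_0+\tfrac\tau2):\ |q(t_0+\tau)|_H\le1\}$$
does not depend on $w$. By the choice of $N$, it contains an $\varepsilon^2$-net with at most $(C\varepsilon^{-2})^N\le\mathrm e^{21EN}$ points.

For $p=q(t_0+\frac\tau2)\in\mathcal P$, define $\Lambda_p:\mathcal W\to\mathbb R^K$ by $\Lambda_pw\cdot\beta=(w,v_\beta)_{L^2}$. Duality gives
$$(Z_w\beta-Z\beta,p)=-\iint(a_w-a)\,z_\beta\,q_w .$$
Here $a_w-a=\varepsilon\theta\chi f''(\hat y)w+O(\varepsilon^2D)$ in $L^\infty$, and $q_w=q+O(\varepsilon D^{1/2})$ in $H$. Consequently,
$$|q_w(t_0)-q(t_0)|_H\le\varepsilon\mathrm e^E,\qquad|Z_w|\le\mathrm e^E,\qquad|Z_w^*p-Z^*p+\varepsilon\Lambda_pw|\le\varepsilon^2\mathrm e^E.\tag{5.8}$$

Suppose $J$ is not good for $\hat y_w$. Then some element of $\mathcal P$ has $|q_w(t_0)|_H>2\mathrm e^{-L}$ and $|Z_w^*p|\le C\mathrm e^{-21E}\le\varepsilon^2$. Replace it by a nearest net point, again called $p$. By (5.8), the unperturbed solution through $p$ satisfies (4.1), and
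$$|\Lambda_pw-\varepsilon^{-1}Z^*p|\le3\varepsilon\mathrm e^E.\tag{5.9}$$

Fix a net point satisfying (4.1). Estimate (5.7) says that $|\Lambda_p^*\beta|\ge\mathrm e^{-E}|\beta|$. Thus (5.9) confines the projection of $w$ onto a fixed $K$-dimensional subspace to a fixed ball of radius $r=3\varepsilon\mathrm e^{2E}$.

The volumes $\omega_k$ of the unit balls satisfy $\omega_K\le2^K$ and $\omega_{k-1}/\omega_k\le k/2$. So (5.9) has probability at most
$$r^K\omega_K\,\omega_{D-K}/\omega_D\le(Dr)^K\le\mathrm e^{-7EK}=\mathrm e^{-28EN}.$$
Summing over the net, $J$ fails to be good for $\hat y_w$ with probability at most $\mathrm e^{-E}$ in $w$.

**Step 5: the perturbation hardly changes the law.** For fixed $w$, expand
$$\varepsilon\theta w=\sum b_{jn}\zeta_{jn}e_j\phi_n\quad\text{on }(t_0,t_0+2\pi)\times Q.$$
Only indices $|n|\le\mathrm e^{E'}$ occur. With $\varrho=4^s$, (2.5) and (5.3) give $\|\theta w\|_\varrho\le\mathrm e^{CE'}$. By (2.6), $b_{jn}|\zeta_{jn}|\le\varepsilon\exp(CE'-2|j|^{1/s})$, and so
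$$\sum|\zeta_{jn}|\le\varepsilon\exp(CE'\log E')\le\varepsilon\mathrm e^E .$$
On $J$, the function $\hat y_w$ is (5.1) with $\xi+\zeta$ in place of $\xi$. The laws of $\xi$ and $\xi+\zeta$ differ in total variation by at most $\sum|\zeta_{jn}|$.

Take $w$ independent of $\xi$. By Fubini's theorem and Steps 2 and 4,
$$\mathbb P(J\text{ is not good for }\hat y)\le\varepsilon\mathrm e^E+\tau^4+\mathrm e^{-E}\le\tau^3 .\qquad∎$$

### 5.3. Null controllability

We concatenate the controls (5.4), in the manner of Lebeau and Robbiano [LR]. The cost on one interval exceeds the contraction gained there. We therefore let the lengths decrease polynomially, so that the accumulated contraction pays for the next control.

*Proof of Theorem 5.1.* By countable intersection, it suffices to treat one pair $(T,\gamma')$. Choose $\gamma\in(\gamma_s,\gamma')$ and an integer $l\ge2$ with $(l\gamma+1)/(l-1)\le\gamma'$. Choose $\delta\le1/(2l)$ satisfying (5.2). For $\tau_k=k^{-l}$, the parameters of Section 5.2 satisfy
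$$L_k=k^{l\gamma},\qquad E_k\le k^{l\gamma+1/2}.$$

There are at most $T/\tau_k$ intervals $[i\tau_k,(i+1)\tau_k]\subset[0,T]$, which we call intervals of level $k$. By Proposition 5.3 and the Borel–Cantelli lemma, almost surely there is $k_0$ such that all intervals of level $k\ge k_0$ are good.

Given $[t_0,t_0+h]$, let $k_1\ge k_0$ be minimal with $2\sum_{k\ge k_1}\tau_k\le h$. Then $k_1\le Ch^{-1/(l-1)}$. Starting from $t_0$, let $J_k$, $k\ge k_1$, be the first interval of level $k$ after the preceding one. All $J_k$ lie in $[t_0,t_0+h]$.

Apply (5.4) on each $J_k$, and take $u=0$ elsewhere. At the left endpoint of $J_k$,
$$|z|_H\le C2^k\exp\Big(-\sum_{i=k_1}^{k-1}i^{l\gamma}\Big)|z(t_0)|_H\le C\exp\Big(k_1^{l\gamma+1}+k-\frac{(k-1)^{l\gamma+1}}{l\gamma+1}\Big)|z(t_0)|_H .$$
Since $E_k=o(k^{l\gamma+1})$, (5.3) and (5.4) give, for each $j$,
$$|u|_{C^j(J_k)}\le C_j\exp(k_1^{l\gamma+1}-k)\,|z(t_0)|_H .$$
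Thus $u$ is smooth, and it has the stated bound because $k_1^{l\gamma+1}\le Ch^{-\gamma'}$. By continuity, $z$ vanishes at the accumulation point of the $J_k$, and it remains zero afterwards. ∎

### 5.4. The transient bound

**Corollary 5.4.** *Almost surely, the trajectory (5.1) satisfies $\log C_\lambda\le\lambda^{\alpha_s+o(1)}$. If $B$ is localized, then almost surely*
$$\lim_{\lambda\to\infty}\frac{\log\log C_\lambda}{\log\lambda}=\max\Big\{\frac12,\frac{d+2}{2s+2}\Big\}.$$

*Proof.* Theorem 5.1 on $[0,h]$ and (2.3) give $\log C_\lambda\le Ch^{-\gamma'}+\lambda h$. Take $h=\lambda^{-1/(\gamma'+1)}$, and note that $\gamma_s/(\gamma_s+1)=\alpha_s$. The lower bound is Theorem 3.2. ∎

**Remark 5.5.** Let $B$ be internal and let $\bar y$ be $2\pi$-periodic. Then the upper bound also holds, uniformly in the initial time $t_0$, for the minimizer of
$$\int_{t_0}^\infty\mathrm e^{\lambda(t-t_0)}\big(|z|_H^2+|u|^2\big)\,\mathrm dt,$$
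which is the Riccati feedback solution of [PR, Section 3.5]. The argument is that of [XXZ]. By periodicity and Theorem 5.1, the minimum is at most $\exp(\lambda^{\alpha_s+o(1)})|z(t_0)|_H^2$. The energy inequality bounds $\mathrm e^{\lambda(t-t_0)}|z(t)|_H^2$ by $|z(t_0)|_H^2$ plus $C(1+\lambda)$ times that minimum.

**Example 5.6.** Take $f(y)=y^2/2$ and $\bar y=0$, so that $a=\hat y$. For any nonempty open $\omega\subset\Omega$, there is an arbitrarily small, smooth, time-periodic potential $a$, supported in $\omega$, for which
$$\partial_tz-\Delta z+az+u(t)1_\omega=0,\qquad z|_\Gamma=0,$$
is null controllable on every time interval.

## 6. The nonlinear system

Solutions of (2.1) are now understood as bounded functions satisfying (2.2) with the additional term $(\mathcal N(z),\psi)$. Let $C_\lambda^{\rm nl}$ be the infimum of the constants $C$ for which (1.2) can be achieved with $X=L^\infty(\Omega)$ and some $\epsilon>0$.

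**Theorem 6.1.** *The lower bounds (1) and (2) of Theorem 3.2 hold for $C_\lambda^{\rm nl}$, under the same assumptions.*

*In the setting of Section 5.1, the following holds almost surely. For every $\alpha>\alpha_s$ there is $C_0$ such that, for all $\lambda\ge1$, the single actuator $B$ achieves (1.2) in $L^\infty$ with*
$$C=\exp(C_0\lambda^\alpha),\qquad\epsilon=\exp(-C_0\lambda^\alpha).$$
*In particular, Corollary 5.4 holds for $C_\lambda^{\rm nl}$.*

*Proof.* **Step 1: lower bounds.** The proofs in Section 3 use only bounded initial states and estimate (3.4). Fix $\lambda$ and $\widehat C>C_\lambda^{\rm nl}$, and multiply the initial state used there by a small $r>0$. The nonlinear solution, divided by $r$, satisfies (3.4). On $[0,h]$ it solves the linearized system with a source of size $O(r)$ in $L^\infty$. The bound for $U_i$ and the duality identities thus hold with errors $O(r)$. Let $r\to0$.

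**Step 2: upper bound.** We split time as in [LTT]. Choose $\gamma'>\gamma_s$ with $\gamma'/(\gamma'+1)\le\alpha$. Let $h=\lambda^{-1/(\gamma'+1)}$ and $\rho=(2/3)^{1/\gamma'}$. Divide $[0,h)$ into consecutive intervals $I_k$ of lengths $h(1-\rho)\rho^k$, $k\ge0$.

Let $z_k$ be the state at the start of $I_k$. On $I_k$, apply the control which Theorem 5.1 assigns to $z_k$. The linear solution ends at zero. If its supremum norm $\mathsf m$ is small, a contraction argument in $L^\infty$ gives a nonlinear solution within $C\mathsf m^2$ of it.

Put $A_k=C_2h^{-\gamma'}(3/2)^k$ with $C_2$ large. By (2.3), whenever $\mathrm e^{2A_k}|z_k|_{L^\infty}\le1$ we obtain
$$|u|_{C^1(I_k)}+\sup_{I_k}|z|_{L^\infty}\le\mathrm e^{A_k}|z_k|_{L^\infty},\qquad|z_{k+1}|_{L^\infty}\le\mathrm e^{2A_k}|z_k|_{L^\infty}^2 .$$
The numbers $x_k=\mathrm e^{4A_k}|z_k|_{L^\infty}$ then satisfy $x_{k+1}\le x_k^2$. If $x_0\le\frac12$, the construction continues for all $k$, with $x_k\le2^{-k}x_0$.

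Hence $|z(t)|_{L^\infty}\le\mathrm e^{4A_0}|z_0|_{L^\infty}$ on $[0,h]$, and $z(h)=0$. We take $u=0$ afterwards. Since $A_0+\lambda h\le C\lambda^\alpha$, (1.2) follows with the stated constants. ∎

Two questions remain open. Can the $o(1)$ in Corollary 5.4 be removed? Does Theorem 5.1 have an analogue when $f_0=0$ and only the boundary force $g$ is random?
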